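# Asymptotic Efficiency Bounds for Experiments with Infinitely Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many treatments, Armstrong (2022) shows that no assignment rule improves to first order on the normal efficiency bound of the best iid design. We show that this can fail with infinitely many treatments, and we find the largest possible improvement. Consider a scalar parameter, and suppose that Fisher information per unit is locally at most $I^*$ and has an integrable envelope. For every design and every subconvex loss, the local asymptotic minimax risk is at least the risk of a normal error with variance $1/(2I^*)$. The factor 2 cannot be lowered. In a parametric pricing experiment, raising the price after each sale approaches it for fixed-length confidence intervals as the confidence level tends to one, while designs that ignore outcomes gain nothing. We also find the exact high-confidence bound in a class of binary response models. Finally, for countable treatment sets without cost constraints, we give a necessary and sufficient condition for the normal power bound to hold under all designs.

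## 1 Introduction

Many experiments choose a price, a dose or a subsidy from a continuum, and revise the choice as outcomes arrive. The usual benchmark for such an experiment is a normal distribution whose variance is the inverse of the largest Fisher information available to an iid design.

Armstrong (2022) justifies this benchmark when the treatment set is finite. His only smoothness assumption is differentiability in quadratic mean, imposed treatment by treatment. From it he derives a likelihood expansion that is valid under every assignment rule, and hence the normal bound for tests and for estimators under any subconvex loss. Hirano and Porter (2023) give normal limit experiments for batched designs. Li and Simchi-Levi (2026) express efficiency bounds through an average propensity score, and Shen et al. (2026) obtain local asymptotic normality under a stability condition on the design. Kipnis and Duchi (2022) prove information bounds for adaptive one-bit measurements in certain symmetric log-concave location families. These results suggest that finiteness of the treatment set is only a convenience. Can an experimenter gain from having infinitely many treatments when none is more informative than the best fixed one?

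We show that she can. For estimating a scalar parameter under a local information bound, the gain is at most the equivalent of doubling the sample, whatever the subconvex loss (Theorem 3.1). No smaller factor is valid (Corollary 5.1). The gain holds uniformly over a compact parameter space, so it is not superefficiency. It occurs in a model that meets every assumption of Armstrong's local asymptotic normality result except finiteness.

Three further results describe where the gain arises.

- In binary response models with a location parameter, the information that governs high-confidence intervals of fixed length is exactly $\max\{I^*,2I_e\}$. Here $I^*$ is the largest Fisher information, and $I_e$ is the larger of its limits at the ends of the response curve, assumed finite (Theorem 4.1).
- In our leading example, a pilot and one further wave beat the normal bound at every confidence level of 98.6% or more (Theorem 5.1).
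- With countably many treatments and no cost constraint, the normal power bound holds for all designs if and only if a Lindeberg condition holds uniformly over treatments (Theorem 3.2).

Our general lower bounds use classical tools: Hellinger affinities (Le Cam, 1986), averages of two-point bounds (Chazan, Zakai and Ziv, 1975), and a discrete van Trees inequality (compare Weiss and Weinstein, 1985, and Gill and Levit, 1995). The affinity bound on error probabilities is off by a factor of two in the exponent when the data are normal. Our main finding is that an adaptive design can realize this factor at all parameter values at once.

The closest earlier work is in quantum detection. For two known hypotheses, our power bound has the form of the Helstrom (1976) bound, which Dolinar (1973) and Acín et al. (2005) attain with feedback. Theorem 5.2 transfers their construction to our setting, and we do not claim it as new. Our two-wave design is a version of the displaced-null measurement of Girotti, Godley and Guţă (2024). They let the rescaled displacement diverge and attain the normal bound, whereas we hold it fixed and beat that bound. Our fully sequential design is a one-directional form of the up-and-down method of Dixon and Mood (1948).

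Section 2 describes the leading example. Section 3 gives the general bounds, and Section 4 treats binary response models. Section 5 shows in what sense the general bounds are attained, and Section 6 discusses limitations. The appendix contains the proofs.

## 2 Informal Description in a Pricing Experiment

Each of $n$ customers is offered a price $w\in\mathbb R$, measured from a baseline, and buys with probability $F(\theta-w)$, where

$$F(u)=\sin^2(u/2)\ \text{ on }[0,\pi],\qquad F=0\ \text{ below }0,\qquad F=1\ \text{ above }\pi. \tag{1}$$

The parameter $\theta$ is the highest valuation. It lies in a compact interval $\Theta\subset(0,\pi)$.

At any price with an uncertain outcome, the Fisher information $F'^2/[F(1-F)]$ equals one. The experimenter therefore appears to be indifferent among these prices, just as she is among treatments in Armstrong's least favorable submodel. Offering everyone the price zero gives an estimator with $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,1)$. The interval $\hat\theta\pm c/\sqrt n$ then misses $\theta$ with probability roughly $e^{-c^2/2}$.

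Now consider the *ascending price design*.

**Step 1:** Start at $W_1=\min\Theta-1$.

**Step 2:** Raise the price by $1/\sqrt n$ after each sale, and otherwise leave it unchanged. Let $W_{n+1}$ be the price after the last customer.

**Step 3:** Report $\hat\theta\pm c/\sqrt n$, where $\hat\theta=W_{n+1}+(c-1)/\sqrt n$.

A sale proves that the price was below $\theta$, so the lower end of this interval is always valid. The upper end fails only if the price stalls about $2c/\sqrt n$ or more below $\theta$. At that distance one expects $c^2$ sales among $n$ customers, so a stall has probability roughly $e^{-c^2}$. The fixed price needs about $2n$ customers to match this when $c$ is large.

The design steers toward prices at which all the information comes from a handful of sales. Fisher information still measures the variance of the score there, but the score is no longer approximately normal.

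## 3 Setup and General Bounds

### 3.1 Sampling Assumptions

The parameter $\theta$ ranges over an interval with interior point $\theta^*$. Covariates $X_1,\dots,X_n$ are iid with density $f_X(\cdot;\theta)$ and are observed first. Unit $i$ then receives a treatment $W_i$ from a measurable space $\mathcal W$. A *design* specifies $W_i$ as a measurable function of all covariates, the earlier outcomes and an independent randomization device $U$. It may depend on $n$.

Given the past, $Y_i$ has a jointly measurable density $f(\cdot\mid X_i,W_i;\theta)$. The dominating measure may depend on $W_i$ but not on $\theta$. This is Armstrong's framework with $\mathcal W$ unrestricted.

Write $\theta_{n,h}=\theta^*+h/\sqrt n$, and let $P_{n,h}$ be the corresponding law of the data. Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Throughout, $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and quantiles $z_\alpha$.

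**Assumption 3.1.** *The family $f_X$ is differentiable in quadratic mean (qmd) at $\theta^*$. For all $x,w$ and all $\theta,\theta'$ in a fixed neighborhood of $\theta^*$,*

$$H^2\big(f_X(\cdot;\theta),f_X(\cdot;\theta')\big)\le \tfrac14 I_X(\theta-\theta')^2,$$

$$H^2\big(f(\cdot\mid x,w;\theta),f(\cdot\mid x,w;\theta')\big)\le \tfrac14 I(x,w)(\theta-\theta')^2,$$

*where $I_X<\infty$, $I(x,w)\le\bar I(x)$ and $E_{\theta^*}\bar I(X_i)<\infty$.*

These inequalities are bounds on Fisher information. By the mean value inequality, they hold for a family that is continuous in $H$ and, except at finitely many points, is qmd with information at most $I_X$ or $I(x,w)$.

For a constant $I^*>0$, we consider sequences of designs such that

$$I_X+\frac1n\sum_{i=1}^n I(X_i,W_i)\le I^*+o_{P_{n,h}}(1)\quad\text{for every }h. \tag{2}$$

This is the analogue of the hypothesis of Armstrong's Corollary 3.1(ii). Every design satisfies it with $I^*=I_X+E_{\theta^*}\bar I(X_i)$. A cost constraint can lower $I^*$ through the Lagrange multiplier argument of his Theorem 5.1, provided the constraint holds under each $P_{n,h}$.

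### 3.2 Bounds for All Designs

A loss $L:\mathbb R\to[0,\infty)$ is *subconvex* if its sublevel sets are closed, convex and symmetric. For a sequence of designs and estimators, define

$$\mathcal R(L)=\sup_{A\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in A}\ E_{n,h}L\big(\sqrt n(\hat\theta_n-\theta_{n,h})\big).$$

The *normal bound* is the inequality $\mathcal R(L)\ge EL(Z/\sqrt{I^*})$.

**Theorem 3.1.** *Suppose that Assumption 3.1 and (2) hold.*

*(i) Let $T\ge0$ have distribution function $P(T\le c)=\sqrt{1-e^{-I^*c^2}}$. For every sequence of estimators and every subconvex $L$,*

$$\mathcal R(L)\ \ge\ EL(T)\ \ge\ EL\big(Z/\sqrt{2I^*}\big).$$

*(ii) For $L(t)=t^2$, the normal bound $\mathcal R(L)\ge 1/I^*$ holds.*

*(iii) For tests of $\theta^*$ with asymptotic level $\alpha$, the limit superior of the power at $\theta_{n,h}$ is at most*

$$\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt\alpha+\arccos e^{-I^*h^2/8}\Big\}\Big). \tag{3}$$

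### 3.3 When the Normal Bound Survives

Define the part of the Hellinger distance that comes from individually informative observations:

$$H_\varepsilon^2(p,q)=\int(\sqrt q-\sqrt p)^2\,1\{|\sqrt q-\sqrt p|>\varepsilon\sqrt p\}.$$

For a pair $h\ne h'$, consider the condition

$$n\,E_{\theta^*}\sup_{w\in\mathcal W}H^2_\varepsilon\big(f(\cdot\mid X_i,w;\theta_{n,h}),f(\cdot\mid X_i,w;\theta_{n,h'})\big)\to0\quad\text{for all }\varepsilon>0. \tag{4}$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\mathcal W$ is countable. Consider tests of $\theta_{n,h}$ against $\theta_{n,h'}$.*

*(i) Under (2) and (4), tests with asymptotic level $\alpha$ have power at most $\Phi(|h'-h|\sqrt{I^*}-z_{1-\alpha})+o(1)$. If (2) holds and (4) holds for all pairs, the normal bound holds for every subconvex loss.*

*(ii) Suppose that (4) fails and all designs are allowed. For every $v<\infty$, there are $\alpha\in(0,1)$ and a sequence of designs and tests with asymptotic level $\alpha$ whose power has limit superior greater than $\Phi(\sqrt v-z_{1-\alpha})$.*

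Thus, when (4) fails, no finite inflation of the information restores a normal power bound at all levels. Condition (4) is a uniform version of the classical condition that excludes Poisson components from a limit experiment (Le Cam, 1986; Greenwood and Shiryayev, 1985).

## 4 Efficiency Bounds for Binary Response Experiments

There are no covariates in this section. Let $\mathcal W=\mathbb R$, let $\Theta$ be a compact interval of positive length, and let $Y_i$ be Bernoulli with success probability $F(\theta-W_i)$.

**Assumption 4.1.** *$F$ is a known continuous distribution function with $\{u:0<F(u)<1\}=(0,b)$, where $b\le\infty$. It is continuously differentiable on $(0,b)$, and $J=F'^2/[F(1-F)]$ has finite limits at both ends of this interval.*

Put $I^*=\sup_u J(u)$ and $I_e=\max\{J(0+),J(b-)\}$. Define

$$R_n(c)=\inf\ \sup_{\theta\in\Theta}P_\theta\big(\sqrt n|\hat\theta-\theta|>c\big),$$

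where the infimum is over all designs and estimators. Let $R_n^0(c)$ be the same infimum over designs that do not use outcomes. These may still be randomized and depend on $n$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds.*

*(i) For $c>1/2$, the ascending price design satisfies*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\big(\sqrt n|\hat\theta-\theta|>c\big)\le 4^{2c-1}\exp\{-J(0+)(c-\tfrac12)^2\}.$$

*(ii) As $c\to\infty$, both $\liminf_nR_n(c)$ and $\limsup_nR_n(c)$ are of the form*

$$\exp\big\{-(1+o(1))\max\{I^*,2I_e\}\,c^2/2\big\}.$$

*(iii) For every $c>0$, $\liminf_nR_n^0(c)\ge2\Phi(-c\sqrt{I^*})$.*

Information at the end of the response curve therefore counts twice, but only for a design that uses outcomes to find it.

**Remark 4.1.** The equality $I_e=I^*$, which gives the full factor of two, is not special to (1). It holds for each of the following distributions.

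| Distribution | $F(u)$ | $J(u)$ | $I_e=I^*$ |
|---|---|---|---|
| Beta(2,2) | $3u^2-2u^3$ | $36/[(3-2u)(1+2u)]$ | 12 |
| Rayleigh | $1-e^{-u^2}$ | $4u^2/(e^{u^2}-1)$ | 4 |
| Gamma(2) | $1-(1+u)e^{-u}$ | $u^2/[(1+u)(e^u-1-u)]$ | 2 |

## 5 Attaining the Bounds

### 5.1 The Factor of Two

In model (1), every design satisfies the hypotheses of Theorem 3.1 with $I^*=1$.

**Corollary 5.1.** *Consider model (1) and let $0<\kappa<2$. For all sufficiently large $c$, the ascending price design and the subconvex loss $L(t)=1\{|t|>c\}$ satisfy*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}E_\theta L\big(\sqrt n(\hat\theta-\theta)\big)<EL(Z/\sqrt\kappa).$$

*Hence 2 is the smallest constant for which $\mathcal R(L)\ge EL(Z/\sqrt{2I^*})$ holds in the generality of Theorem 3.1.*

**Remark 5.1.** In model (1), the family for price $w$ is not qmd at $\theta=w$ or $\theta=w+\pi$. These two points are not the source of the gain.

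To see this, let a treatment consist of a rational price and a rational probability in $(0,1/2)$ with which the recorded outcome is flipped. Also keep the price zero with no flipping. The treatment set is now countable. Every treatment gives a continuously differentiable success probability in $(0,1)$, so it is qmd at every $\theta\in\Theta$. Its information is at most one, with equality for the unflipped price zero.

Rounding prices to within $n^{-2}$ and flipping with probability $n^{-2}$ reproduces any design for (1) up to $O(1/n)$ in total variation. Corollary 5.1 therefore holds in a model that departs from the assumptions of Armstrong's Corollary 3.1(ii) only in having countably many treatments.

### 5.2 Two Waves

A strict improvement requires neither full adaptivity nor an extreme confidence level. Offer the price zero to a fraction $\eta$ of the sample, and compute $\tilde\theta=2\arcsin\sqrt{\bar Y}$ from this pilot. Offer everyone else the price $\tilde\theta-M/\sqrt n$.

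**Theorem 5.1.** *In model (1), for every $c>\sqrt6$ there are $\eta\in(0,1)$, $M<\infty$ and estimators for this design such that*

$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}P_\theta\big(\sqrt n|\hat\theta-\theta|\le c\big)>2\Phi(c)-1.$$

Since $2\Phi(\sqrt6)-1<0.986$, this covers 99% intervals.

### 5.3 Tests

The next result is the construction of Dolinar (1973) and Acín et al. (2005), written as a pricing rule.

**Theorem 5.2.** *In model (1), let $\theta_1-\theta_0=\delta\in(0,\pi)$ and $\alpha\in(0,1)$. For every $n$, some design and level $\alpha$ test of $\theta_0$ have power at $\theta_1$ equal to*

$$\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt\alpha+\arccos\big(\cos^n(\delta/2)\big)\Big\}\Big).$$

Taking $\delta=h/\sqrt n$ attains (3) for each $\alpha$ and each $h>0$. Power 0.8 at level 0.05 then requires $h^2\approx3.62$, against $6.18$ under the normal bound. This saves about 41% of the sample.

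### 5.4 A Regular Estimator with a Laplace Limit

Theorem 4.1 shows that the distribution of $T$ in Theorem 3.1 has the right tail exponent. It also has the right density at zero.

**Theorem 5.3.** *There is a model without covariates, with $\theta\in\mathbb R$, that satisfies Assumption 3.1 with information bound one for every treatment, and a design under which $\sqrt n(Y_n-\theta)$ has density $\frac12e^{-|t|}$ for every $n$ and $\theta$.*

The coverage probability $1-e^{-c}$ is asymptotic to the bound $\sqrt{1-e^{-c^2}}$ as $c\to0$. Moreover, the estimator $Y_n$ is regular and its limit has no normal component, so the conclusion of the convolution theorem fails. The construction uses a coupling of Laplace variables that Koufogiannis, Han and Pappas (2016) developed for data privacy.

## 6 Implications and Limitations

Under a local information bound, the usual benchmark for mean squared error is valid for any treatment set. For tests and confidence intervals, Fisher information alone does not determine the benchmark. One must also ask whether the design can reach treatments whose information is carried by rare outcomes.

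Our examples are parametric, and the pricing examples rely on knowing the response curve near its endpoint. They do not overturn nonparametric bounds for average treatment effects. If the log densities of a submodel are Lipschitz in $\theta$, uniformly in $(x,w,y)$, then (4) holds. Bounds derived from such submodels extend to countable treatment sets by Theorem 3.2.

The factor of two is sharp as a constant valid for all subconvex losses, and our design approaches it only as the confidence level tends to one. The gain established at the 99% level is strict but small. We do not determine the minimax risk at a given confidence level, or whether 95% intervals can be improved. The larger gain in Theorem 5.2 uses a design aimed at one alternative.

## A Proofs

The affinity of two densities is $\rho(p,q)=\int\sqrt{pq}=1-H^2(p,q)/2$. If a test rejects with probability $a$ under $p$ and $a'$ under $q$, the Cauchy–Schwarz inequality gives

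$$\rho\le\sqrt{aa'}+\sqrt{(1-a)(1-a')}=\cos\big(\arcsin\sqrt{a'}-\arcsin\sqrt a\big). \tag{5}$$

In particular $|a'-a|\le\sqrt{1-\rho^2}$, so the two error probabilities sum to at least $1-\sqrt{1-\rho^2}$.

Since $f_X$ is qmd, the laws of the covariates under $\theta^*$ and $\theta_{n,h}$ are mutually contiguous. We do not assume this of the full data.

### A.1 Proof of Theorem 3.1

We first show that, with $\Delta=h'-h$,

$$\liminf_n\rho(P_{n,h},P_{n,h'})\ge e^{-I^*\Delta^2/8}. \tag{6}$$

Fix $\varepsilon>0$ with $\varepsilon\Delta^2<8$. Stop the experiment just before the first outcome for which

$$I(X_i,W_i)>\varepsilon n\qquad\text{or}\qquad I_X+\frac1n\sum_{j\le i}I(X_j,W_j)>I^*+\varepsilon,$$

and record a dummy outcome from then on. Integrability and contiguity give $\max_i\bar I(X_i)/n\to0$ in probability under both laws. With (2), this shows that stopping has probability $o(1)$ under both laws. It therefore changes the affinity by $o(1)$.

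Write the two densities of the stopped experiment as products of conditional densities $p_j,q_j$, and let $\rho_j$ be the conditional affinities. The functions $\sqrt{p_jq_j}/\rho_j$ are the conditional densities of a third law. The overall affinity is the expectation of $\prod_j\rho_j$ under that law. For large $n$, every path satisfies

$$1-\rho_j\le\varepsilon\Delta^2/8,\qquad \sum_j(1-\rho_j)\le(I^*+\varepsilon)\Delta^2/8.$$

Applying $1-x\ge e^{-x/(1-x)}$ and letting $\varepsilon\downarrow0$ proves (6). Part (iii) follows from (5) and (6).

For the other parts, put the uniform prior on the points $h_j=j\delta$, $j=1,\dots,N$. Let $\hat h=\sqrt n(\hat\theta_n-\theta^*)$, and let $\bar P_n$ be the joint law of $h$ and the data.

*Part (i).* Given $c\ge0$, let $k$ be the least integer with $k\delta/2>c$. Test $h_j$ against $h_{j+k}$ by comparing $\hat h$ with their midpoint. An error under $h_j$ requires $\hat h-h_j>c$, and an error under $h_{j+k}$ requires $\hat h-h_{j+k}<-c$. Summing over $j\le N-k$ and using (5) and (6) gives

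$$\liminf_n\bar P_n(|\hat h-h|>c)\ge(1-k/N)_+\,P(T>c+\delta/2). \tag{7}$$

Now write $L(t)=\int_0^\infty1\{L(t)>s\}\,ds$. Each set $\{L>s\}$ is empty, is all of $\mathbb R$, or has the form $\{|t|>c\}$. Apply (7) and Fatou's lemma, then let $N\to\infty$ and $\delta\downarrow0$. This yields $\mathcal R(L)\ge EL(T)$.

Two independent $N(0,1/(2I^*))$ variables fall in the disc of radius $c$ with probability $1-e^{-I^*c^2}$. The disc lies inside $[-c,c]^2$, so $P(T\le c)\le P(|Z|/\sqrt{2I^*}\le c)$. This gives the second inequality.

*Part (ii).* Let $g_j$ be $1/N$ times the density of $P_{n,h_j}$, and set $g_0=g_{N+1}=0$. Summation by parts gives

$$\int\sum_{j=0}^N(\hat h-j\delta-\delta/2)(g_{j+1}-g_j)=\delta.$$

Let $B_n$ be the Bayes risk. Factor $g_{j+1}-g_j$ as a difference of squares, apply Cauchy–Schwarz, and use $(\sqrt{g_j}+\sqrt{g_{j+1}})^2\le2g_j+2g_{j+1}$. By (6),

$$\delta^2\le(4B_n+\delta^2)\sum_{j=0}^N\int(\sqrt{g_{j+1}}-\sqrt{g_j})^2\le(4B_n+\delta^2)\Big(\frac{I^*\delta^2}4+\frac2N+o(1)\Big).$$

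Let $n\to\infty$, then $N\to\infty$, then $\delta\downarrow0$. ∎

### A.2 Proof of Theorem 3.2

The following lemma combines a standard likelihood expansion with Armstrong's device of adding normal observations.

**Lemma A.1.** *Let $P_n,Q_n$ have conditional densities $p_j,q_j$ given the past, and let $v>0$. Suppose that, under $P_n$,*

$$4\sum_jH^2(p_j,q_j)\le v+o_P(1),\qquad \sum_jH_\varepsilon^2(p_j,q_j)=o_P(1)\ \text{ for all }\varepsilon>0.$$

*Then tests of $P_n$ with asymptotic level $\alpha$ have power at most $\Phi(\sqrt v-z_{1-\alpha})+o(1)$ against $Q_n$. The two error probabilities of any test sum to at least $2\Phi(-\sqrt v/2)-o(1)$.*

*Proof.* Write $H_j^2$ and $H^2_{j,\varepsilon}$ for the summands, and let $a_n^2=(v-4\sum_jH_j^2)_+$. Append $n$ conditionally independent observations that are $N(0,1)$ under $P_n$ and $N(a_n/\sqrt n,1)$ under $Q_n$. The second condition is preserved, and now $4\sum_jH_j^2\to v$ in probability.

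Let $V_j=\sqrt{q_j/p_j}-1$. Conditionally on the past, under $P_n$,

$$EV_j=-H_j^2/2,\qquad 0\le H_j^2-EV_j^2\le H^2_{j,\varepsilon},\qquad EV_j^21\{|V_j|>\varepsilon\}\le H^2_{j,\varepsilon}.$$

Also $\max_jH_j^2\le\varepsilon^2+\sum_jH^2_{j,\varepsilon}$, so $\max_jH_j^2\to0$ in probability. The martingale differences $V_j+H_j^2/2$ thus satisfy the conditional Lindeberg condition, and their conditional variances sum to $v/4+o_P(1)$.

For such an array, the sum converges in law to $N(0,v/4)$, the sum of squares converges in probability to $v/4$, and the largest term is $o_P(1)$ (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). The log likelihood ratio is therefore

$$2\sum_j\log(1+V_j)=2\sum_jV_j-\sum_jV_j^2+o_P(1)\Rightarrow N(-v/2,v).$$

Le Cam's first and third lemmas and the Neyman–Pearson lemma give both claims. ∎

*Part (i).* Apply the lemma with $v=I^*(h'-h)^2$. Its first condition follows from (2). For the outcomes, the second follows from (4), Markov's inequality and contiguity of the covariates.

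For the covariates, qmd implies that $\sqrt n(\sqrt q-\sqrt p)$ converges in $L^2$ to a function that vanishes wherever $f_X(\cdot;\theta^*)$ does. The set in the definition of $H^2_\varepsilon$ has probability tending to zero under $p$, and hence under $\theta^*$. So $nH_\varepsilon^2\to0$, and the lemma applies.

If (4) holds for all pairs, the lemma gives (7) with $|Z|/\sqrt{I^*}$ in place of $T$. The normal bound follows as in Section A.1.

*Part (ii).* Let $p,q$ be the two conditional densities in (4). Since $\mathcal W$ is countable, there are $\varepsilon\in(0,1)$ and measurable rules $W_i=w_n(X_i)$ for which $nE_{\theta^*}H_\varepsilon^2(p,q)$ is bounded away from zero along a subsequence. Along a further subsequence, at least half of this quantity comes from one of the sets

$$\{(x,y):\sqrt q>(1+\varepsilon)\sqrt p\},\qquad\{(x,y):\sqrt q<(1-\varepsilon)\sqrt p\}.$$

Call that set $A_n$. On $A_n$ we have $(\sqrt q-\sqrt p)^2\le p+q\le C_\varepsilon(\sqrt q-\sqrt p)^2$. Both conditional probabilities of $A_n$ given $x$ are therefore at most $C\bar I(x)/n$. Passing to another subsequence,

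$$nE_{\theta^*}\int_{A_n}p\to a,\qquad nE_{\theta^*}\int_{A_n}q\to a',\qquad 0<a+a'<\infty.$$

The definition of $A_n$ forces $a\ne a'$.

By the weak law for uniformly integrable arrays, the sums over units of the two conditional probabilities converge in probability to $a$ and $a'$. Their largest terms tend to zero. Contiguity of the covariates transfers these statements to both local parameters. The number of units in $A_n$ thus converges in law to $\Pi_a$ under the null and to $\Pi_{a'}$ under the alternative, where $\Pi_a$ is the Poisson law with mean $a$.

Suppose that no test based on this count violates the normal power bound with parameter $v$. Apply the bound to sets $B$ and to their complements. This shows that $a,a'>0$ and that

$$\big|\Phi^{-1}(\Pi_{a'}\{k\})-\Phi^{-1}(\Pi_a\{k\})\big|\le\sqrt v\quad\text{for all }k.$$

Both quantiles are $O(\sqrt{k\log k})$, and $(\log\Phi)'(x)=O(1+|x|)$. Hence $\log(\Pi_{a'}\{k\}/\Pi_a\{k\})=O(\sqrt{k\log k})$. But this quantity equals $k\log(a'/a)+a-a'$, a contradiction. Use a violating test along the subsequence, and never reject for other $n$. ∎

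### A.3 Proof of Theorem 4.1 and Corollary 5.1

Let $G=2\arcsin\sqrt F$. Then $G'=\sqrt J$ on $(0,b)$, and $G$ is constant on each side of that interval. Since $(\sqrt F,\sqrt{1-F})=(\sin(G/2),\cos(G/2))$, the Bernoulli laws at $u$ and $u'$ satisfy

$$H^2\le\tfrac14\big(G(u')-G(u)\big)^2. \tag{8}$$

This verifies Assumption 3.1 with information bound $I^*$. Also $F(u)/u^2\to J(0+)/4$ as $u\downarrow0$. If $b=\infty$, then $J(b-)=0$ because $G$ is bounded.

*Part (i).* We may assume $J(0+)>0$. Let $D=\sqrt n(\theta-W_{n+1})$ and $x=2c-1$. Sales occur only at prices below $\theta$, so $D>-1$. Since $\sqrt n(\theta-\hat\theta)=D+1-c$, an error requires $D>x$.

The rescaled gap between $\theta$ and the price falls by one at each sale. Its possible values that are at least $x$ have the form $x'+k$, with $x'\ge x$ and $0\le k\le C\sqrt n$. An error requires the total waiting time at these values to exceed $n$.

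The waiting times are independent and geometric. A geometric variable with success probability $p$ is stochastically smaller than $1+E/p$, where $E$ is standard exponential. The total is therefore stochastically smaller than

$$\sum_{0\le k\le C\sqrt n}\Big(1+\frac{E_k}{F((x+k)/\sqrt n)}\Big),$$

with $E_k$ iid standard exponential. This bound does not depend on $\theta$.

Fix $0<a<J(0+)/4$, and choose $u_0>0$ with $F(u)\ge au^2$ on $[0,u_0]$. The constant terms, and the terms with $(x+k)/\sqrt n>u_0$, contribute $O_P(\sqrt n)$. The limit superior of the worst-case error probability is thus at most

$$P\Big(\frac{E_0}{ax^2}+S\ge1\Big),\qquad S=\sum_{k\ge1}\frac{E_k}{a(x+k)^2}.$$

Conditioning on $S$ bounds this by

$$e^{-ax^2}Ee^{ax^2S}=e^{-ax^2}\prod_{k\ge1}\frac{(x+k)^2}{k(k+2x)}=e^{-ax^2}\frac{\Gamma(2x+1)}{\Gamma(x+1)^2}\le4^xe^{-ax^2}.$$

Letting $a\uparrow J(0+)/4$ proves (i).

In model (1), the bound is $e^{-c^2+O(c)}$, while $P(|Z|>c\sqrt\kappa)=e^{-(1+o(1))\kappa c^2/2}$. This proves Corollary 5.1.

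*Part (ii), upper bound.* Part (i) gives the exponent $J(0+)c^2$. If $J(b-)>0$, then $b$ is finite, and reflecting the model gives the exponent $J(b-)c^2$.

For the exponent $I^*c^2/2$, fix $u_1\in(0,b)$ with $J(u_1)>0$. Run Steps 1 and 2 on the first $\lceil n^{3/4}\rceil$ units. The resulting price $\tilde\theta$ is uniformly consistent, because coming within any fixed distance of $\theta$ takes $O_P(\sqrt n)$ units. Offer the remaining units the price $w=\tilde\theta-u_1$, and estimate $\theta$ by $w+F^{-1}(\bar Y)$. The central limit theorem and the delta method give the limit $N(0,1/J(u_1))$ along every sequence in $\Theta$. Now let $J(u_1)\to I^*$.

*Part (ii), lower bound.* We bound an adaptive Chernoff exponent; compare Hayashi (2009) for two fixed channels. Take two points of $\Theta$ at distance $\Delta/\sqrt n$, with $\Delta>2c$, and condition on $U$. For $r\in(0,1]$, define

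$$\Psi(p,q)=(p^{-r}+q^{-r})^{-1/r}\le\min\{p,q\},$$

with $\Psi=0$ if $pq=0$.

Consider a history with probabilities $p,q>0$ under the two parameters. Let $a_y,a'_y$ be the probabilities of the next outcome, and put $s=p^{-r}/(p^{-r}+q^{-r})$. Then

$$\sum_y\Psi(pa_y,qa'_y)=\Psi(p,q)\Big(1-\sum_yd_s(a_y,a'_y)\Big),$$

where

$$d_s(a,a')=sa+(1-s)a'-\big(sa^{-r}+(1-s)a'^{-r}\big)^{-1/r}.$$

We use two bounds on $d_s$. First, the power mean in this formula is at least the weighted harmonic mean. Together with $(\sqrt a+\sqrt{a'})^2\le a/s+a'/(1-s)$, this gives

$$d_s(a,a')\le\frac{s(1-s)(a-a')^2}{sa'+(1-s)a}\le(\sqrt a-\sqrt{a'})^2. \tag{9}$$

Terms with $a=a'=0$ are zero. Second, a Taylor expansion as $a/a'\to1$ gives, uniformly in $s$,

$$d_s(a,a')=\big\{2(1+r)s(1-s)+o(1)\big\}(\sqrt a-\sqrt{a'})^2. \tag{10}$$

Choose a compact set $K\subset(0,b)$ outside which $J\le I_e+r$. At a given price, the two values of $\theta-w$ span an interval of length $\Delta/\sqrt n$. If this interval misses $K$, apply (8) and (9). If it meets $K$, the ratios $a_y/a'_y$ tend to one uniformly, and we apply (8) and (10) with $s(1-s)\le1/4$. For large $n$, in either case,

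$$\sum_yd_s(a_y,a_y')\le\frac{I_r\Delta^2}{8n},\qquad I_r=\max\{2(I_e+r),(1+2r)I^*\}.$$

Start from $\Psi(1,1)=2^{-1/r}$ and iterate. The sum of $\min\{p,q\}$ over complete histories is at least $2^{-1/r}(1-I_r\Delta^2/(8n))^n$. This bounds the sum of the two error probabilities from below. Letting $n\to\infty$ and then $\Delta\downarrow2c$ gives

$$\liminf_nR_n(c)\ge2^{-1-1/r}e^{-I_rc^2/2}.$$

Take logarithms, divide by $c^2$, and let $c\to\infty$ and then $r\downarrow0$.

*Part (iii).* We bound the average risk under the uniform prior on $\Theta$, uniformly over fixed price vectors. This also covers randomized designs. Fix $\Delta>2c$.

Call a price $w$ *exceptional for* $\theta$ if $\theta-w$ is within $n^{-1/4}$ of $0$ or $b$. By Fubini's theorem and Markov's inequality, at most $n^{7/8}$ of the prices are exceptional, except for a set of $\theta$ of measure $O(n^{-1/8})$.

For $\theta$ outside that set, compare $\theta$ with $\theta+\Delta/\sqrt n$. By (8), exceptional prices contribute $o(1)$ to $\sum_jH^2_{j,\varepsilon}$. For the other prices, $nH_\varepsilon^2\to0$ uniformly. Indeed, any sequence of corresponding values $u_n=\theta-w$ has a subsequence of one of the following kinds.

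1. It lies outside $[0,b]$. Then the two laws eventually coincide.
2. It stays in a compact subset of $(0,b)$. Then both probability ratios tend to one.
3. It tends to an endpoint where $J\to0$. Then $nH^2\to0$ by (8).
4. It tends to a finite endpoint where $J$ has a positive limit. Then $\sqrt F$ and $\sqrt{1-F}$ are at least a constant times $n^{-1/4}$ and change by $O(n^{-1/2})$, so both ratios tend to one.

Lemma A.1 therefore applies with $v=I^*\Delta^2$ along every sequence of such parameters and price vectors. The two error probabilities sum to at least $2\Phi(-\Delta\sqrt{I^*}/2)-o(1)$, uniformly. Apply this to the midpoint tests used for (7), integrate over $\theta$, and let $\Delta\downarrow2c$. ∎

### A.4 Proof of Theorem 5.1

Put $t=1-\eta$, and let $N_n$ be the number of sales in the second wave. Along any sequence in $\Theta$, the pair $(\sqrt n(\theta-\tilde\theta),N_n)$ converges in law to $(\xi,N)$, where

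$$\xi\sim N(0,1/\eta),\qquad N\mid\xi\sim\text{Poisson}\big(t(M+\xi)_+^2/4\big).$$

For any function $d$, the coverage of $\hat\theta=\tilde\theta+d(N_n)/\sqrt n$ therefore converges uniformly to $P(|\xi-d(N)|\le c)$. We construct $d$ so that, as $M\to\infty$ with $t$ and $c$ fixed,

$$P(|\xi-d(N)|\le c)=2\Phi(c)-1+\frac{tc\,\varphi(c)}{9M^2}\big\{t(c^2+3)-9\big\}+o(M^{-2}). \tag{11}$$

If $c^2>6$, the term in braces is positive for $t$ close to one, which proves the theorem.

The event $N=0$ has exponentially small probability in $M$ and can be ignored. Given $N\ge1$, the density of $\xi$ on $(-M,\infty)$ is proportional to $e^{g(\xi)}$, where

$$g(\xi)=2N\log(M+\xi)-t(M+\xi)^2/4-\eta\xi^2/2.$$

Let $m$ be its mode and put $x=\xi-m$. Since $g''\le-1/2$, the conditional density of $x$ on each side of zero is $e^{-x^2/4}$ times a nonincreasing function of $|x|$. So $|x|$ is conditionally stochastically smaller than $\sqrt2|Z|$.

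It follows that $x$ and $m=\xi-x$ have subgaussian tails, uniformly in $M$. We may restrict to $|x|,|m|\le\log M$, at a cost smaller than any power of $1/M$. Write $\tilde O$ for bounds that hold uniformly on this range, up to powers of $\log M$.

Let $\zeta=\eta m/(M+m)$. The equation $g'(m)=0$ reads $2N/(M+m)^2=t/2+\zeta$. Expanding $g$ at $m$, the conditional density of $x$ is proportional to

$$e^{-(1+\zeta)x^2/2}\big\{1+\gamma x^3+\tfrac12\gamma^2x^6-\beta x^4+\tilde O(M^{-3})\big\}, \tag{12}$$

where

$$\gamma=\frac{t/2+\zeta}{3(M+m)}=\frac t{6M}+\tilde O(M^{-2}),\qquad\beta=\frac t{8M^2}.$$

Take $d(N)=m+\gamma c^2$. To second order, shifting the interval $[-c,c]$ by $s=\gamma c^2$ adds

$$2s\gamma c^3\varphi(c)-s^2c\varphi(c)=\gamma^2c^5\varphi(c)$$

to its conditional probability. With $p_c=2\Phi(c)-1$, integration by parts gives

$$\int_{-c}^cx^4\varphi=3p_c-2\varphi(c)(c^3+3c),\qquad\int_{-c}^cx^6\varphi=15p_c-2\varphi(c)(c^5+5c^3+15c).$$

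After normalizing (12), the conditional coverage is thus

$$2\Phi(c\sqrt{1+\zeta})-1+c\varphi(c)(c^2+3)(2\beta-5\gamma^2)+\tilde O(M^{-3}).$$

Expanding in $\zeta$, this equals

$$p_c+c\varphi(c)\Big\{\zeta-\frac{c^2+1}4\zeta^2+\frac{c^2+3}{M^2}\Big(\frac t4-\frac{5t^2}{36}\Big)\Big\}+\tilde O(M^{-3}). \tag{13}$$

It remains to average over $N$. By (12),

$$E[x\mid N]=\frac t{2M}+\tilde O(M^{-2}),\qquad E[x^2\mid N]=1+\tilde O(M^{-1}).$$

Since $\xi=m+x$ has mean zero and variance $1/\eta$, we get $Em=-t/(2M)+o(M^{-1})$ and $Em^2=t/\eta+o(1)$. Hence

$$E\zeta=-\frac{t+\eta t/2}{M^2}+o(M^{-2}),\qquad E\zeta^2=\frac{\eta t}{M^2}+o(M^{-2}).$$

The expectation of the term in braces in (13), multiplied by $M^2$, therefore tends to

$$-t+(c^2+3)\Big(\frac t4-\frac{\eta t}4-\frac{5t^2}{36}\Big)=-t+\frac{(c^2+3)t^2}9.$$

This is (11). ∎

### A.5 Proof of Theorem 5.2

Let $\rho=\cos(\delta/2)$. Define $\omega,u\in(0,\pi)$ by $\cos(\omega/2)=\rho^n$ and $\sin^2(u/2)=\alpha$.

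If $u+\omega\ge\pi$, offer everyone the price $\theta_1-\pi$ and reject when everyone buys. The size is $\rho^{2n}\le\alpha$ and the power is one.

Otherwise, put $p=\sin(u+\omega)>0$ and $q=\sin u>0$. For a history $y$, let $p_y=pP_{\theta_0}(y)$ and $q_y=qP_{\theta_1}(y)$. If the next price is $\theta_0-s$ with $s\in[0,\pi-\delta]$, the two extensions $y'$ of $y$ satisfy

$$\sum_{y'}|p_{y'}-q_{y'}|\ge p_y\cos s-q_y\cos(s+\delta)=\operatorname{Re}\big[e^{\mathrm is}(p_y-q_ye^{\mathrm i\delta})\big].$$

The argument of $p_y-q_ye^{\mathrm i\delta}$ lies in $[-(\pi-\delta),0]$. We may therefore choose $s$ so that the right side equals

$$|p_y-q_ye^{\mathrm i\delta}|=\big\{(p_y-q_y)^2+4p_yq_y(1-\rho^2)\big\}^{1/2}.$$

This defines the design. Each step has affinity $\rho$, so $\sum_y\sqrt{p_yq_y}=\sqrt{pq}\,\rho^k$ over histories of length $k$.

Let $S_k=\sum_y|p_y-q_y|$ over these histories. The triangle inequality in $\mathbb R^2$ gives $S_{k+1}^2\ge S_k^2+4pq\rho^{2k}(1-\rho^2)$. Hence

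$$S_n^2\ge(p-q)^2+4pq(1-\rho^{2n})=\sin^2\omega.$$

Reject when $q_y>p_y$. Write the size and power as $\sin^2(u'/2)$ and $\sin^2(v'/2)$, with $u',v'\in[0,\pi]$. By (5), $v'\le u'+\omega$. With $s=\min\{u',\pi-\omega\}$,

$$\sin\omega\le S_n=p\cos u'-q\cos v'\le p\cos s-q\cos(s+\omega)=\sin\omega\,\cos(s-u).$$

Equality must hold throughout, so $u'=u$ and $v'=u+\omega$. ∎

### A.6 Proof of Theorem 5.3

For $k\ge1$, let $\ell_k(x)=\frac{\sqrt k}2e^{-\sqrt k|x|}$, which has characteristic function $k/(k+s^2)$. Let $\nu_k$ be the law that equals a point mass at zero with probability $k/(k+1)$ and has density $\ell_k$ otherwise. Multiplying characteristic functions shows that $\ell_{k+1}*\nu_k=\ell_k$.

The treatment set contains an initial treatment, whose outcome has density $\ell_1(y-\theta)$, and all pairs $(m,k)$ with $m\in\mathbb R$ and integer $k\ge1$. Under $(m,k)$, the outcome has density

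$$\ell_{k+1}(y-\theta)\big/\ell_k(m-\theta)$$

with respect to the translate of $\nu_k$ by $m$. It integrates to one by the convolution identity and the symmetry of $\nu_k$.

For each treatment, the log density is Lipschitz in $\theta$, uniformly in $y$. The family is therefore continuous in $H$. By dominated convergence it is qmd at every $\theta\ne m$, with score

$$\sqrt{k+1}\,\operatorname{sgn}(y-\theta)-\sqrt k\,\operatorname{sgn}(m-\theta).$$

The score has mean zero, so its variance is $(k+1)-k=1$. The initial treatment also has information one. Thus Assumption 3.1 holds.

Give the first unit the initial treatment, and set $W_{k+1}=(Y_k,k)$. If $Y_k-\theta$ has density $\ell_k$, then for bounded measurable $g$,

$$E_\theta g(Y_{k+1})=\iint g(m+z)\,\ell_{k+1}(m+z-\theta)\,dm\,\nu_k(dz)=\int g(y)\,\ell_{k+1}(y-\theta)\,dy.$$

By induction, $Y_n-\theta$ has density $\ell_n$ for every $n$. ∎
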